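# Clustering Under the Matrix Stick-Breaking Process: A Short Proof

Claude

*Autonomous unpublished manuscript*

The matrix stick-breaking process (MSBP) of Dunson, Xue and Carin is a prior under which related studies can share some coefficients while differing in others. For the untruncated process with positive precision parameters and nonatomic base measures, their clustering theorem gives the probability that two studies share a coefficient. It also gives this probability conditional on their sharing another coefficient, and states that the conditional probability is strictly larger. We give a short and complete proof. Given the study weights, ties for different predictors are independent events with a common probability $X$, which obeys a one-step linear recursion. The two formulas come from averaging the recursion and its square. The inequality holds because $X$ is not constant, and its proof needs neither formula.

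**Key Words:** Conditional independence; Dirichlet process; Local clustering; Nonparametric Bayes; Perpetuity; Stick-breaking.

## 1. Introduction

When one regression model is fitted in several studies, it is natural to ask which studies agree about which predictors. Let $\theta_{mj}$ be the coefficient of predictor $j$ ($j=1,\dots,p$) in study $m$ ($m=1,\dots,M$). A Dirichlet process (DP) prior (Ferguson, 1973) on the distribution of the coefficient vectors clusters entire vectors. Separate DP priors for the predictors allow partial agreement, but agreement on one predictor then says nothing about the others.

Dunson, Xue and Carin (2008), hereafter DXC, introduced the MSBP to obtain behavior between these extremes. Their Theorem 4 shows that it does so, and we take this as their main theorem. For nonatomic base measures, it evaluates

$$
\Pr(\theta_{mj}=\theta_{m'j})\quad\text{and}\quad \Pr(\theta_{mj}=\theta_{m'j}\mid\theta_{mj'}=\theta_{m'j'}),
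$$

and asserts that the second exceeds the first. See Xue, Dunson and Carin (2007) for an application to multi-task learning, and Dunson (2009) for related clustering probabilities under a different prior.

The only earlier proof known to us is that of DXC, whose manuscript version we follow. They obtain the first probability from a geometric series and leave the second to an analogous calculation. Written out, that calculation is a double series of expected products of four dependent weights, split according to the order of the two cluster indices. For the inequality, they bring the two rational functions to a common numerator and compare denominators, again leaving the details to the reader.

Our approach is to integrate out the predictor weights first, holding the study weights fixed. The predictors then become independent trials with a common random success probability $X$. The two probabilities are $\mathrm E(X)$ and $\mathrm E(X^2)/\mathrm E(X)$, so their difference is $\mathrm V(X)/\mathrm E(X)$. This removes the double series, the division into cases and the comparison of polynomials.

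The tools are classical. Conditionally independent trials with a common success probability are nonnegatively correlated; see Shaked (1977) on positive dependence by mixture. Separating the first break from the rest of the stick goes back at least to Sethuraman (1994). The resulting recursion is a perpetuity equation, whose moments were studied by Vervaat (1979), and Pitman (2018) and Hjort (2026) describe its use for stick-breaking means. For dependent measures, Bassetti, Casarin and Leisen (2011) give the correlation between two stick-breaking processes, and Franzolini et al. (2025) express such correlations through tie probabilities. These correlation formulas concern one tie at a time. Our contribution is to apply the recursion to the conditional tie probability $X$, which governs ties for several predictors jointly. No result of these papers, or of DXC, is assumed in the proofs.

Section 2 defines the process and states the results, and Section 3 comments on the argument. The whole proof of the clustering theorem is in Appendices A.1 and A.2. The remaining appendices treat two by-products.

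## 2. Matrix Stick-Breaking Process

### 2.1 Formulation

Fix $\alpha,\beta>0$. For each $j$, let $G_{0j}$ be a Borel probability measure on a separable metric space, usually the real line. Take mutually independent variables

$$
U_{mh}\sim\text{beta}(1,\alpha),\qquad W_{jh}\sim\text{beta}(1,\beta),\qquad \Theta_{jh}\sim G_{0j},\qquad h=1,2,\dots
$$

We call the $U_{mh}$ study weights and the $W_{jh}$ predictor weights. The $\text{MSBP}(\alpha,\beta,G_0)$ prior is the law of the measures

$$
G_{mj}=\sum_{h=1}^\infty\pi_{mjh}\,\delta_{\Theta_{jh}},\qquad \pi_{mjh}=V_{mjh}\prod_{l<h}(1-V_{mjl}),\qquad V_{mjh}=U_{mh}W_{jh}. \tag{1}
$$

We check in Section 2.2 that $\sum_h\pi_{mjh}=1$ almost surely.

Given the weights and atoms, the coefficients $\theta_{mj}\sim G_{mj}$ are independent. Equivalently, $\theta_{mj}=\Theta_{jR_{mj}}$, where the cluster labels $R_{mj}$ are conditionally independent and equal $h$ with probability $\pi_{mjh}$.

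### 2.2 Basic Properties

All of our calculations use the following standard moment recursion, proved in Appendix A.1.

*Lemma 1.* Let $(A_h,C_h)$, $h\ge1$, be independent copies of a pair $(A,C)$ with $0<A\le C\le1$ a.s. Put

$$
X=\sum_{h=1}^\infty A_h\prod_{l<h}(1-C_l),\qquad q=\mathrm E(X),\qquad r=\mathrm E(X^2)/\mathrm E(X). \tag{2}
$$

Then $0<X\le1$ a.s., and

$$
q=\frac{\mathrm E(A)}{\mathrm E(C)},\qquad r=\frac{\mathrm E(A^2)/q+2\,\mathrm E(A)-2\,\mathrm E(AC)}{2\,\mathrm E(C)-\mathrm E(C^2)}. \tag{3}
$$

If $C/A$ is not a.s. constant, then $r>q$.

For example, the choice $A_h=C_h=V_{mjh}$ shows that $\sum_h\pi_{mjh}$ is at most one and has mean one. Hence each $G_{mj}$ is a.s. a probability measure.

### 2.3 Clustering Properties

*Theorem 1* (Theorem 4 of DXC). Consider the $\text{MSBP}(\alpha,\beta,G_0)$ prior with $\alpha,\beta>0$ and nonatomic base measures. For $m\ne m'$ and $j\ne j'$,

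$$
\Pr(\theta_{mj}=\theta_{m'j})=\frac1{(\alpha+1)(\beta+2)-1}. \tag{4}
$$

Writing $K=(\alpha+2)(\beta+2)$,

$$
\begin{aligned}
&\Pr(\theta_{mj}=\theta_{m'j}\mid\theta_{mj'}=\theta_{m'j'})\\
&\quad=\frac{2(\beta+1)[(\alpha+2)^2(\beta+2)-4]}{2K[(\alpha+1)(\beta+1)+\alpha][(\alpha+1)(\beta+1)+\beta]-(K-2)(K-4)}.
\end{aligned} \tag{5}
$$

The probability in (5) is strictly greater than that in (4). For arbitrary base measures, all three statements hold with the labels $R$ in place of the coefficients $\theta$.

Nonatomicity is implicit in DXC, who identify equal coefficients with equal labels. It is also necessary: if $G_{0j}$ has an atom, different labels give equal coefficients with positive probability, and (4) fails.

We have made two typographical corrections to the statement in our copy of DXC. The event before the conditioning bar is $\theta_{mj}=\theta_{m'j}$, as in their appendix, and the leading 2's in (5) are factors rather than bases of powers.

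As an illustration, $\alpha=\beta=1$ gives $1/5$ in (4) and $92/415$ in (5). As $\alpha\to0$, both tend to the DP value $1/(\beta+1)$. The same value appears when two studies agree on many predictors.

*Corollary 1.* Under the assumptions of Theorem 1, for $0\le k<p$ let

$$
r_k=\Pr(\theta_{m,k+1}=\theta_{m',k+1}\mid\theta_{mj}=\theta_{m'j},\ j=1,\dots,k).
$$

Then $r_k$ does not depend on $p$, and the sequence $r_0,r_1,\dots$ increases strictly to $1/(\beta+1)$.

### 2.4 Moments and Truncation Approximations

Lemma 1 also recovers the remaining results of DXC, their Theorems 1–3.

*Corollary 2.* Let $\alpha,\beta>0$, let $B$ be a Borel set, and put $g=G_{0j}(B)$. Then

$$
\mathrm E\{G_{mj}(B)\}=g,\qquad \mathrm V\{G_{mj}(B)\}=\frac{2g(1-g)}{(\alpha+2)(\beta+2)-2}.
$$

If $m\ne m'$ and $0<g<1$, then

$$
\operatorname{corr}\{G_{mj}(B),G_{m'j}(B)\}=\frac{\alpha+\beta+\alpha\beta/2+1}{2\alpha+\beta+\alpha\beta+1}.
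$$

For integers $N,n\ge1$,

$$
\mathrm E\Big\{\Big(\sum_{h\ge N}\pi_{mjh}\Big)^n\Big\}=\lambda_n^{N-1},\qquad
\mathrm E\Big(\sum_{h\ge N}\pi_{mjh}^n\Big)=\frac{\nu_n\lambda_n^{N-1}}{1-\lambda_n},
$$

where

$$
\nu_n=\mathrm E(V_{mj1}^n)=\prod_{l=1}^n\frac{l^2}{(l+\alpha)(l+\beta)},\qquad
\lambda_n=\mathrm E\{(1-V_{mj1})^n\}=\sum_{k=0}^n\binom nk(-1)^k\nu_k,
$$

and $\nu_0=1$.

## 3. Discussion

The proof shows why the MSBP shares information across predictors. Each pair of studies has a latent propensity $X$ to agree, and an observed tie tilts the law of $X$ by the factor $X/\mathrm E(X)$, raising its mean.

Beta distributions matter only for the closed forms, which require five moments of a single break. The argument for the strict inequality is unchanged if the study weights have any common nondegenerate law on $(0,1]$ and the predictor weights have any common law on $(0,1]$. One simply takes $b=1/\mathrm E(W)$ and $t=\mathrm E(W^2)/\mathrm E(W)$ in (8) below.

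## Appendix: Proofs

### A.1 Proof of Lemma 1

By telescoping, $0<A_1\le X\le\sum_hC_h\prod_{l<h}(1-C_l)\le1$. Separating the first term of (2) gives

$$
X=A_1+(1-C_1)X', \tag{6}
$$

where $X'$ has the law of $X$ and is independent of $(A_1,C_1)$. The expectations of (6) and of its square are

$$
\begin{aligned}
q&=\mathrm E(A)+q\,\mathrm E(1-C),\\
qr&=\mathrm E(A^2)+2q\,\mathrm E\{A(1-C)\}+qr\,\mathrm E\{(1-C)^2\}.
\end{aligned}
$$

These rearrange to (3), whose denominators are positive because $0<C\le1$.

Finally, $r-q=\mathrm V(X)/q\ge0$. If this is zero, then $X=X'=q$ a.s., and (6) gives $C_1/A_1=1/q$ a.s. ∎

### A.2 Proof of Theorem 1

Set $a=\alpha+1$, $b=\beta+1$, $s=2/(\alpha+2)$ and $t=2/(\beta+2)$. For a study weight $U$ and a predictor weight $W$,

$$
\mathrm E(U)=\frac1a,\qquad \mathrm E(U^2)=\frac sa,\qquad \mathrm E(W)=\frac1b,\qquad \mathrm E(W^2)=\frac tb. \tag{7}
$$

Let $T_j=\{R_{mj}=R_{m'j}\}$. If $G_{0j}$ is nonatomic, the atoms $\Theta_{j1},\Theta_{j2},\dots$ are a.s. distinct, so $T_j$ agrees a.s. with $\{\theta_{mj}=\theta_{m'j}\}$. It therefore suffices to treat the events $T_j$.

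*Conditioning.* Given all the weights, the $T_j$ are independent, with probabilities

$$
\sum_{h=1}^\infty V_{mjh}V_{m'jh}\prod_{l<h}(1-V_{mjl})(1-V_{m'jl}).
$$

Fix the study weights and average over the $W_{jh}$, which are independent across both $j$ and $h$. The $T_j$ remain independent, and each has the probability $X$ of (2), with

$$
A_h=\frac{t\,U_{mh}U_{m'h}}b,\qquad C_h=\frac{U_{mh}+U_{m'h}-t\,U_{mh}U_{m'h}}b. \tag{8}
$$

Here $A_h$ and $C_h$ are the averages over $W_{jh}$ of $V_{mjh}V_{m'jh}$ and $1-(1-V_{mjh})(1-V_{m'jh})$. Thus $0<A_h\le C_h\le1$ a.s., the pairs are i.i.d., and Lemma 1 applies. By the conditional independence,

$$
\Pr(T_j)=\mathrm E(X)=q,\qquad \Pr(T_j\mid T_{j'})=\mathrm E(X^2)/\mathrm E(X)=r.
$$

*The inequality.* The ratio $C_1/A_1=(1/U_{m1}+1/U_{m'1})/t-1$ is not a.s. constant. Hence $r>q$.

*The formulas.* Expanding (8) and using (7) gives the following moments.

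| $Y$ | $A$ | $C$ | $A^2$ | $AC$ | $C^2$ |
|---|---|---|---|---|---|
| $a^2b^2\,\mathrm E(Y)$ | $bt$ | $b(2a-t)$ | $s^2t^2$ | $2st-s^2t^2$ | $2as+2-4st+s^2t^2$ |

By (3), $q=t/(2a-t)$, which is (4), and

$$
r=\frac{t\{2b+2s(as-2)+s^2t\}}{4ab-2bt-2as-2+4st-s^2t^2}
=\frac{bt(2-s^2t)}{(2a-t)(2b-s)-(2-st)(1-st)}.
$$

The last step uses $as=2-s$ and $bt=2-t$ in the numerator. Multiply numerator and denominator by $8/(st)^2$. Since $K=4/(st)$,

$$
r=\frac{2b\{8/(s^2t)-4\}}{2K(2a/t-1)(2b/s-1)-(K-2)(K-4)}.
$$

This is (5), because $8/(s^2t)=(\alpha+2)^2(\beta+2)$, $2a/t-1=ab+\alpha$ and $2b/s-1=ab+\beta$. ∎

### A.3 Proof of Corollary 1

The conditioning in A.2 gives $r_k=\mathrm E(X^{k+1})/\mathrm E(X^k)$, which is free of $p$. As $X$ is positive and nonconstant, the Cauchy–Schwarz inequality is strict:

$$
\{\mathrm E(X^{k+1})\}^2<\mathrm E(X^k)\,\mathrm E(X^{k+2}).
$$

Hence $r_k<r_{k+1}$. The limit of $r_k$ equals that of its geometric means $(r_0\cdots r_{k-1})^{1/k}=\{\mathrm E(X^k)\}^{1/k}$, which is the essential supremum of $X$.

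By (8), $C_h/A_h\ge2/t-1=b$, so $X\le1/b$. The $n$th partial sum in (2) is continuous in $2n$ study weights, and equals $\{1-(1-t)^n\}/b$ when they are all one. Every neighborhood of that point has positive probability. Letting $n\to\infty$ shows that the essential supremum is $1/b$. ∎

### A.4 Proof of Corollary 2

Lemma 1 with $A_h=V_{mjh}^n$ and $C_h=1-(1-V_{mjh})^n$ gives

$$
\mathrm E\Big(\sum_h\pi_{mjh}^n\Big)=\frac{\nu_n}{1-\lambda_n}. \tag{9}
$$

The sequence $(\pi_{mjh})_{h\ge N}$ is $\prod_{l<N}(1-V_{mjl})$ times a copy of $(\pi_{mjh})_{h\ge1}$ that is independent of this product. The product has $n$th moment $\lambda_n^{N-1}$, which proves both truncation formulas.

Next, $G_{mj}(B)-g=\sum_h\pi_{mjh}\{1(\Theta_{jh}\in B)-g\}$. The terms in braces are independent of each other and of the weights, with mean zero and variance $g(1-g)$. By bounded convergence, $\mathrm E\{G_{mj}(B)\}=g$ and

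$$
\operatorname{cov}\{G_{mj}(B),G_{m'j}(B)\}=g(1-g)\,\mathrm E\Big(\sum_h\pi_{mjh}\pi_{m'jh}\Big).
$$

For $m=m'$, the last expectation is $st/(2-st)=2/(K-2)$, by (9) with $n=2$. For $m\ne m'$, it is $\Pr(T_j)$, the right side of (4). The first value gives the variance, and the second divided by the first gives the correlation. ∎
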